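# Near-Optimal Discriminator Ordering for Many Extractions with Bounded Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An information extraction system checks its candidate facts with noisy tests, called discriminators, and must divide a limited budget among them. Downey, Etzioni, Soderland, and Weld posed this as the discriminator ordering problem, for binary, conditionally independent tests of known accuracy. They left open the case of many extractions and many discriminators. We give an approximation scheme for that case. If all priors lie in $[p,1-p]$, it constructs a randomized policy that achieves a $1-\varepsilon$ fraction of the best adaptive increase in expected reward, in $f(\varepsilon,p)$ times polynomial time. With unit costs the policy never exceeds the budget. With arbitrary costs it may exceed the budget by a factor $1+\varepsilon$, and without this allowance approximation is W[1]-hard in $1/\varepsilon$. We also show that, with unit costs, the worst-case approximation ratio of the marginal utility heuristic is $\Theta(p)$.

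## 1. Introduction

Facts extracted from the Web vary in quality, and each check of a fact costs a search engine query. A system must therefore decide, after every answer, which fact to examine next and which discriminator to use. The same decision arises whenever many objects are classified under one budget (e.g. Chen, Lin, & Zhou 2015; Hu & Frazier 2016).

Downey et al. (2004) formalized this problem and proved it NP-hard. For unit costs, they showed that the greedy *marginal utility* (*MU*) heuristic is optimal when there is one discriminator. Under a dominance assumption, it is also optimal when there is one extraction. Their system faced many of each, and for that case they had only experiments.

The general case has three difficulties. A single extraction already has exponentially many states. A hard budget couples the extractions. And the reward may be spread thinly over many weak tests, so that a small additive error per extraction can exceed the whole optimum.

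We measure a policy by its *gain*, the increase in expected reward that its tests produce. Our contributions are:

1. For priors in $[p,1-p]$, we give an efficient polynomial-time approximation scheme for the gain (Theorem 3). It needs no dominance assumption. It keeps the budget exactly if costs are equal or the optimal gain is large, and within a factor $1+\varepsilon$ otherwise.
2. We show that with arbitrary costs and an exact budget, approximation is W[1]-hard in $1/\varepsilon$, even if all priors are $1/2$ (Theorem 1).
3. We prove an invariance principle that drives the scheme (Theorem 2). For policies of bounded total strength, each test can be replaced by one that either stays silent or runs a test from a fixed finite catalogue. The loss does not depend on the number of extractions or tests.
4. For unit costs and priors in $[p,1-p]$, we show that *MU* always obtains an $\Omega(p)$ fraction of the optimal gain, and that this is tight (Theorem 4).

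Section 2 defines the problem and proves the hardness result. Section 3 gives the invariance principle, Section 4 the scheme, and Section 5 the analysis of *MU*. Sections 6 and 7 cover related work and open questions.

## 2. The Discriminator Ordering Problem

There are $M$ extractions, with independent truth values $\theta_j\in\{+1,-1\}$ and known priors, and $N$ discriminators. Applying a discriminator to an extraction is a *test*. Test $i$ has cost $c_i>0$, can be run once, and returns a binary answer. Answers are independent given the truth values. Their distributions are known and may differ between extractions.

A *policy* chooses tests adaptively and may be randomized. It has *budget* $C$ if it spends at most $C$ on every sequence of answers. Following Downey et al., we name the unit-cost assumption:

**A1:** Every test has cost 1.

The reward $R$ is the sum of the final posterior beliefs in the true extractions, minus $\beta\ge0$ times the sum over the false ones. We encode a belief $b$ as $z=2b-1$, and write $z_j$ for the prior of extraction $j$. Beliefs are martingales, so

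$$E[R]=R_0+\frac{1+\beta}{4}\,G,\qquad G=\sum_j G_j,\qquad G_j=E\big[(z_j^{\rm final}-z_j)^2\big],\tag{1}$$

where $R_0$ is the expected reward without testing. We call $G$ the *gain*, and write OPT for its maximum over policies with budget $C$. An approximation ratio for $G$ also holds for $E[R]$ whenever $R_0\ge0$, for example when $\beta=1$ and all priors are at least $1/2$.

Put $w_j=1-z_j^2$. If the priors lie in $[p,1-p]$, then $w_j\ge w:=4p(1-p)$. In running times, an arithmetic operation, an elementary function, or a draw from a fixed one-dimensional density counts as one step.

### Signals and Strength

Any test with finitely many answers can be described by a *signal* $y\in[-1,1]$ and a mean-zero base distribution $m$, with

$$P(y\mid\theta)=m(y)(1+\theta y).$$

Its *strength* is $h=E_m[y^2]\le1$. An informative binary test has two signals $a$ and $-d$, where $a,d\in(0,1]$. We denote it $(a,d)$. It has $m(a)=d/(a+d)$ and strength $ad$. We discard uninformative tests and tests that cost more than $C$. A policy has *strength* $H$ if the strengths of the tests it runs always sum to at most $H$.

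At belief $z$, signal $y$ has probability $m(y)(1+zy)$ and moves the belief to $(z+y)/(1+zy)$. The variance of this move is

$$g_i(z)=E_m\left[y^2\,\frac{(1-z^2)^2}{1+zy}\right].\tag{2}$$

Thus $G$ is the expected sum of $g_i(z)$ over the tests run. The gain still available from an extraction at belief $z$ is at most $1-z^2$. The fraction in (2) is 12-Lipschitz in $z$ and 4-Lipschitz in $y$, and

$$\tfrac12(1-z^2)^2h_i\le g_i(z)\le2h_i.\tag{3}$$

A policy can *abandon* an extraction: it stops testing it and continues with invented answers drawn from the predictive distribution. This leaves the gains of the other extractions unchanged.

**Lemma 1:** Let $X_j$ be the total strength that a policy runs on extraction $j$.

(a) $G_j\le36\,w_j\,E\min(1,X_j)$.

(b) If the tests are fixed in advance, then $G_j\ge w_j^2\min(1,X_j)/6$.

(c) For $L\ge2$, abandoning $j$ once its total strength reaches $L$ loses at most $e^{1-L/2}P(X_j\ge1)$.

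**Proof:** Let $s=\sqrt{1-z^2}$ and $s_0=\sqrt{w_j}$. A test multiplies $s$, in conditional expectation, by $E_m\sqrt{1-y^2}$. This factor lies in $[1-h,\,1-h/2]$.

(a) Put $x=E\min(1,X_j)$. Stop when $s>2s_0$, when the total strength reaches 1, or when the policy ends. The strength used by then is at most $2\min(1,X_j)$, so $s_0-E[s]\le4s_0x$. Since $z^2+s^2=1$ and $E[z]=z_j$,

$$E(z-z_j)^2+E(s-s_0)^2=2s_0\,(s_0-E[s])\le8w_jx.$$

The remaining gain is at most $s^2$. If $s>2s_0$, this is at most $4(s-s_0)^2$. Otherwise the remaining gain is at most $4w_j$, and it is zero unless $X_j\ge1$. In total, $G_j\le32w_jx+4w_jx$.

(b) Regard the fixed set as one test. Its factor $E_m\sqrt{1-y^2}$ is at most $e^{-X_j/2}$. Its strength is therefore at least $1-e^{-X_j/2}\ge\min(1,X_j)/3$. Apply (3).

(c) The product of $s$ and $\exp(\text{strength used}/2)$ is a supermartingale. It is at most $e$ when the strength first reaches 1. Stop it when the strength reaches $L$, and use $s^2\le s$. ■

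### Hardness with an Exact Budget

With arbitrary costs, an adaptive policy can be forced to solve an exact equation among the costs.

**Theorem 1:** With arbitrary costs, approximating OPT within a factor $1-\varepsilon$ is W[1]-hard with parameter $1/\varepsilon$, even if all priors are $1/2$.

**Proof:** We reduce from $k$-SUM: given $k$ lists of integers, can one pick a number from each so that the sum is zero? This problem is W[1]-hard in $k$ (Downey & Fellows 1995; Abboud, Lewi, & Williams 2014). Below, $\tau>0$ is sufficiently small in terms of $k$, and constants in $O(\cdot)$ depend only on $k$.

*Weights.* Number the triples $(l,e,s)\in\{1,\dots,k\}\times\{\pm1\}^2$ by $r=0,\dots,4k-1$. Put

$$B=100k(k+1)^{4k},\qquad W_r=B+(k+1)^r,\qquad W=(2k+\tfrac32)B.$$

A sign vector $\mathbf e\in\{\pm1\}^k$ *calls for* the $k$ triples $(l,e_l,s)$ with $s=e_1\cdots e_k$. Let $W_{\mathbf e}$ be $W$ minus their weights.

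Consider a multiset of these weights with sum $W$. Two weights $W_{\mathbf e}$ would exceed $W$. Weights $W_r$ alone would sum to within $B/10$ of a multiple of $B$. So there is exactly one $W_{\mathbf e}$, accompanied by exactly $k$ weights $W_r$. By uniqueness of base-$(k+1)$ expansions, these belong to the triples that $\mathbf e$ calls for.

*Tests.* For each number $v$ in list $l$, create an extraction with five tests.

- Its *main test* is $(1/3,1/3)$ and costs $2W$.
- It has an *option* for each triple $r=(l,e,s)$. The option is the test $(1,\frac{27}{32}\tau W_r)$ if $e=-1$, and its mirror image if $e=+1$. It costs $W_r+sv/Z$.

Choose $Z$ so large that the absolute values of all the perturbations $sv/Z$ sum to less than 1. For each $\mathbf e$, add an extraction with a single *closing test* $(1,\tau W_{\mathbf e})$ of cost $W_{\mathbf e}$. The budget is $(2k+1)W$, and all other tests are unaffordable.

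By integrality, the unperturbed cost of a run is at most the budget. If it equals the budget, the perturbations on that run sum to at most zero.

*Gains.* A main test has $g(z)\le1/9$, with equality at $z=0$, from where it moves the belief to $\pm1/3$. A closing test gains $\tau W_{\mathbf e}$. An option has

$$g(z)=\tau W_r\cdot\tfrac{27}{32}(1+ez)^2(1-ez)+O(\tau^2).$$

The factor multiplying $\tau W_r$ attains its maximum, 1, at $z=e/3$. It is at most $27/32$ at $z=0$ and at $z=-e/3$.

Let $V=k/9+\tau W$. Call a run *perfect* if it consists of $k$ main tests, one closing test, and the options which that closing test calls for, each run at its maximizing belief. Along any run the values $g$ sum to at most $V+O(\tau^2)$.

Along an imperfect run they sum to at most $V-\tau+O(\tau^2)$. Indeed, such a run has fewer than $k$ main tests, or total weight at most $W-1$, or total weight $W$ with some option run at belief $0$ or $-e/3$.

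If the $k$-SUM instance has a solution, run the main tests on its $k$ extractions and let $\mathbf e$ be the signs of the answers. Then run the closing test for $\mathbf e$ and the options it calls for on those extractions. The perturbations cancel, so $\mathrm{OPT}\ge V-O(\tau^2)$.

Suppose there is no solution, and take a deterministic optimal policy. Follow the run on which every main test answers $+$ and every other test gives its likelier answer. If this run is perfect, form a second run by reversing the answer of the last main test and again following the likelier answers. Each run has probability at least $4^{-k}$.

If both runs were perfect, they would buy options on the same $k$ extractions, one per list, with opposite values of $s$. The budget would give both $\sum v\le0$ and $\sum v\ge0$, which is a solution. So one run is imperfect, and

$$\mathrm{OPT}\le V-4^{-k}\tau+O(\tau^2).$$

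The relative gap between the two cases depends only on $k$. ■

The gain of a given policy can be estimated by simulation. Hence an exact-budget scheme for arbitrary costs, running in $f(\varepsilon)$ times polynomial time, would give randomized fixed-parameter algorithms for W[1].

## 3. Discriminators As Erasure Tests

A weak test changes the belief a little every time it is run, so a policy has much to keep track of. We replace it by a test that changes the belief only rarely.

An *erasure test* *fires* with probability $\rho$, independently of the truth value. If it fires, it runs a binary test called its *entry*. Otherwise it is silent, with signal 0. Its strength is $\rho$ times that of its entry.

We first record two stability properties.

**Lemma 2:** Fix a policy of strength $H\ge1$.

(a) Changing each prior's log-odds by at most $\sigma\le1$ changes the gain by $O(\sqrt\sigma H^{3/2})$.

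(b) Replace each test $i$ by a test of no greater strength whose answer distributions, given either truth value, are within total variation $\zeta h_i$ of the old ones. This changes the gain by $O(\zeta H^2)$.

**Proof:** We may assume that the policy is deterministic. Let $z$ and $z'$ be the beliefs about the next extraction tested, computed from the same transcript in the two instances.

(a) The log-odds stay within $\sigma$, so $|z-z'|\le\sigma$. Also $2+(z+z')y\ge|z-z'|$. Hence the two predictive distributions satisfy

$$E_m\Big(\sqrt{1+zy}-\sqrt{1+z'y}\Big)^2\le E_m\frac{(z-z')^2y^2}{2+(z+z')y}\le\sigma h_i.$$

By backward induction, the two transcript distributions have Hellinger affinity at least $1-\sigma H$. Their total variation distance is thus at most $\sqrt{2\sigma H}$. On a common transcript, the two sums of $g$ lie in $[0,2H]$ and differ by at most $12\sigma H$.

(b) The joint distributions of truth values and transcript are within total variation $\zeta H$. Consider the sum, over the tests run, of

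$$h_i\operatorname{sign}(z-z')\,(\theta-z'),$$

where $\theta$ is the truth value of the extraction tested. (A belief after a probability-zero transcript is defined arbitrarily.) This sum has absolute value at most $2H$. Its mean is $E\sum h_i|z-z'|$ in the first instance and 0 in the second. Therefore $E\sum h_i|z-z'|\le4\zeta H^2$.

At a fixed belief, the old and new values of $g_i$ differ by at most $4\zeta h_i$, because $1-z^2-g_i(z)$ is a Bayes risk for a loss in $[0,4]$. The claim now follows from the Lipschitz bound in $z$ and from (3). ■

**Theorem 2:** Let $H\ge1$ and $\varepsilon>0$. Every instance with priors in $[p,1-p]$ can be transformed, test by test, into an instance of erasure tests with the following properties.

- Costs are unchanged, and a strength $h$ becomes a strength in $[h/4,h]$.
- The entries come from a catalogue of at most $\xi^{-2}$ tests, each of strength at least $\xi^2$. The priors come from a fixed set. Both $1/\xi$ and the size of this set are $\operatorname{poly}(H/(\varepsilon p))$.
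- A policy of strength $H$ for either instance can be converted efficiently into a policy for the other, losing at most $\varepsilon$ in gain. The new policy runs only sequences of tests that the old one could run.

**Proof:** We choose small parameters $\gamma$ and $\sigma$, and then $\xi$.

*Preparation.* Round the prior log-odds to multiples of $\sigma$. Replace each test $(a,d)$ by $(\min(a,1-\gamma),\min(d,1-\gamma))$, where $\gamma\le1/2$. For $a\ge1/2$, the derivative in $a$ of the answer probability $d(1+\theta a)/(a+d)$ is at most $8d$ in absolute value. A symmetric bound holds for $d$. So the answer distributions move by at most $32\gamma h$. By Lemma 2, suitable $\gamma$ and $\sigma$ make the loss from these changes at most $\varepsilon/2$.

*The replacement.* Let $\xi$ divide $1-\gamma$. Round $a$ and $d$ up to multiples $\hat a,\hat d$ of $\xi$. The erasure test has entry $(\hat a,\hat d)$ and firing probability

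$$\rho=\frac{ad}{\hat a\hat d}.$$

Its strength is again $h=ad$. Let $m$ and $m'$ be the base distributions before and after this replacement. For any continuously differentiable, $K$-Lipschitz function $f$ with values in a Banach space,

$$\big\|E_m[y^2f(y)]-E_{m'}[y^2f(y)]\big\|\le2K\xi h.\tag{4}$$

To see this, note that the two expectations are $h$ times the values of

$$\frac{af(a)+df(-d)}{a+d}$$

at $(a,d)$ and at $(\hat a,\hat d)$. The derivative of this expression in $a$ is

$$\frac{af'(a)}{a+d}+\frac{d\,(f(a)-f(-d))}{(a+d)^2},$$

which has norm at most $K$. The same holds for $d$. In particular, by (2), the replacement changes $g_i(z)$ by at most $8\xi h$.

*Smoothing.* Let $\varphi(u)$ be proportional to $(1-u^2/\sigma^2)_+^4$, normalized so that $\varphi_\theta(u)=e^{\theta u/2}\varphi(u)$ is a density for both values of $\theta$. A *hint* is a draw $u$ from $\varphi_\theta$. Its log-likelihood ratio is $u$, and $|u|\le\sigma$. The log-likelihood ratio of a signal is $\ell(y)=\ln\frac{1+y}{1-y}$.

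Given $\theta$, the sum $u+\ell(y)$ has density $E_m\Psi(y)$, where

$$\Psi(y)=(1+\theta y)\,\varphi_\theta(\,\cdot-\ell(y))\in L^1(\mathbb R).$$

On $|y|\le1-\gamma$, the third derivative of $\Psi$ has norm at most some $K=\operatorname{poly}(1/\sigma,1/\gamma)$. Taylor's formula gives $\Psi(y)=\Psi(0)+y\Psi'(0)+y^2f(y)$ with $f$ $K$-Lipschitz. Both base distributions have mean zero, so (4) yields:

(∗) Given $\theta$, the distributions of $u+\ell(y)$ for a test and for its replacement are within total variation $K\xi h$.

*Conversion.* The argument is the same in both directions. Call the instance for which we have a policy *virtual*, and the other *real*. Suppose for now that each real extraction comes with a free hint. We keep an *offset* $u$ for each extraction, initially equal to its hint.

When the policy requests a test, run its real counterpart, observe $y$, and put $v=u+\ell(y)$. Draw a virtual signal $y'$ with probability proportional to

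$$m_{\rm virtual}(y')\sqrt{1-y'^2}\;\varphi(v-\ell(y')).\tag{5}$$

Give $y'$ to the policy, and reset the offset to $v-\ell(y')$. If all the weights (5) vanish, halt.

Since $(1+\theta y')e^{-\theta\ell(y')/2}=\sqrt{1-y'^2}$, the distribution (5) has the following meaning under either truth value. It is the conditional distribution of a true virtual signal $y'$, given that $\ell(y')$ plus an independent hint equals $v$.

Define the *ideal* distribution after $n$ steps as follows. The truth values and the transcript are those of a true run on the virtual instance. Given these, the offsets are independent hints. By (∗), one step of our procedure takes the ideal distribution for $n$ steps to within $K\xi\,E[h_i]$ of the ideal distribution for $n+1$ steps. Here $i$ is the test requested at that step of the ideal run. Markov kernels do not increase total variation, so the errors sum to at most $K\xi H$.

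Until the procedure halts, the offset equals the real log-odds minus the virtual log-odds, and it lies in $[-\sigma,\sigma]$. The real and virtual sums of $g$ therefore differ by at most $(12\sigma+8\xi)H$. Both lie in $[0,2H]$. So the real gain, measured from the beliefs held after the hints, is at least the virtual gain minus $O(\sigma H+\xi H+K\xi H^2)$.

Finally, we remove the hints. For fixed hints, we have described a policy for an instance whose prior log-odds are shifted by at most $\sigma$. Draw the hints from their marginal distribution, independently of the truth, and run that policy on the unshifted instance. By Lemma 2(a), this loses $O(\sqrt\sigma H^{3/2})$. Choosing $\sigma$ and then $\xi$ small enough completes the proof. ■

## 4. The Approximation Scheme

We first compete with policies of bounded strength, and then reduce the general problem to that case. Throughout this section the priors lie in $[p,1-p]$ and $\varepsilon$ is small.

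### Policies of Bounded Strength

**Lemma 3:** For $H\ge1$, let $\mathrm{OPT}_H$ be the best gain of a policy with budget $C$ and strength $H$. In time $\exp\exp(\operatorname{poly}(H/(\varepsilon p)))\cdot\operatorname{poly}(MN)$, one can construct and execute a policy with gain at least $\mathrm{OPT}_H-\varepsilon$. Its budget is $(1+\varepsilon)C$ in general, and $C$ under **A1**.

**Proof:** It suffices to lose $O(\varepsilon)$. Apply Theorem 2 with strength $2H$. In the erasure instance, we must now find a policy of strength $2H$ that competes with all policies of strength $H$. Put

$$\Lambda=2H/\xi^2,\qquad F=\lceil4H\Lambda/\varepsilon\rceil,\qquad1/\alpha=\lceil10F\Lambda/\varepsilon\rceil,\qquad\mu=\alpha^4.$$

On a run of strength at most $2H$, the firing probabilities sum to at most $\Lambda$. Stopping at the $F$-th firing therefore loses at most $4H\Lambda/F\le\varepsilon$. From now on all policies stop there. The *payoff* $\sum_j(z_j^{\rm final}-z_j)^2$ then lies in $[0,4F]$.

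We pass through three simpler instances and convert policies in both directions. Each conversion is coupled to the original policy so that the payoffs agree, except on a *failure* of probability $O(\alpha\Lambda)$. Each conversion thus loses $O(\varepsilon)$. In these couplings, an extraction's truth value can be drawn at its first firing.

**Step 1: streams.** Call a test *small* if $\rho_i\le\mu$, and *large* otherwise.

Delete the small tests with $c_i>\alpha^3C$ or $c_i/\rho_i>C/\alpha$, and answer requests for them with silence. On any run their firing probabilities sum to at most $\mu/\alpha^3+\alpha=2\alpha$. For the other small tests, round the *price* $c_i/\rho_i$ down to a multiple of $\alpha C/\Lambda$.

A run contains at most $\Lambda/\mu$ large tests. Round their firing probabilities down to multiples of $\mu^2$, which causes failure with probability at most $\Lambda\mu$. Round their costs down to multiples of $\alpha\mu C/\Lambda$.

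Within each extraction, merge the small tests with the same entry and price into a *stream*. A stream is an interval of length $\sum\rho_i$ carrying a unit-rate Poisson process. A policy reads it from left to right. Each read covers a chosen length and halts early at an arrival. Cost and strength are charged in proportion to the length read, and an arrival fires the entry. Every run reads total length at most $\Lambda$.

*From tests to streams.* To run small test $i$, read length $\rho_i$. This fails with probability at most $\rho_i^2$, hence at most $\mu\Lambda$ in all. Cost and strength do not increase.

*From streams to tests.* Give each small test a subinterval of length $\rho_i$, with a hidden uniformly random mark. When the reading reaches the mark, run the test, and report an arrival if it fires.

At position $x$ of the subinterval, the reported process has intensity $1/(1-x)\le1+2\mu$ if the subinterval has had no arrival. After an arrival it has intensity 0 for the rest of the subinterval. It can therefore be coupled to the Poisson process with failure probability at most $2\mu\Lambda+\mu F$.

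It remains to bound the cost of partly read tests. At most $F$ of them have fired, and these cost at most $F\alpha^3C\le\alpha C$. Now condition on the reported transcript. A test read to a fraction $t$ of its length without an arrival has been run with probability

$$\frac{t(1-\rho_i)}{1-t\rho_i}\le t,$$

and these events are independent. Their total cost has variance $O(\alpha^3C^2)$. By Chebyshev's inequality, it exceeds its mean by $\alpha C$ with probability $O(\alpha)$. Undoing the cost rounding adds at most $2\alpha C$.

The same argument applies to strength, since a small test has strength at most $\mu$. So, except with probability $O(\alpha)$, this conversion adds at most $4\alpha C$ to the budget and $3\alpha H$ to the strength. We halt the policy before it would exceed these bounds.

**Step 2: pools.** Let $T$ be the number of kinds of stream, that is, of pairs of an entry and a price. A large test also has a kind: its entry, firing probability, and cost. Without loss, truncate each stream at length $\Lambda$, and keep at most $\Lambda/\mu$ large tests of each kind per extraction.

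Put $\nu=\alpha/(FT)$. The *profile* of an extraction consists of its prior, its number of large tests of each kind, and its stream lengths rounded down to multiples of $\nu$. The number of profiles does not depend on $M$ or $N$.

Let $n_1=\lceil\Lambda/\nu+\Lambda/\mu\rceil$. Keep $\lceil n_1/\nu\rceil$ extractions of each profile, or all of them if there are fewer. *Dissolve* the rest, as follows. The *head* of a stream is its first $\nu$ of length, or the whole stream if it is shorter. For each profile and kind of stream, concatenate the heads of the dissolved extractions into one stream, called a *pool*. An arrival in a pool creates a new extraction with exactly that profile, and fires the entry on it.

*From pools to extractions.* Let a newly created extraction be played by the owner of the head in which the arrival fell. Use only the parts of its streams beyond their heads. Each stream then falls short by at most $\nu$, and we report the missing part as empty.

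Failure requires an arrival in a missing part, or in a head whose owner is already in use. These pieces have total length at most $2FT\nu=2\alpha$.

*From extractions to pools.* In each profile that has dissolved extractions, choose $n_1$ of the kept extractions at random as *stand-ins*. Answer the policy's own requests on the stand-ins with silence. The original run is independent of this choice and has firings on at most $F$ extractions, so this fails with probability at most $F\nu$. Serve requests on the other kept extractions directly.

Now let $j$ be dissolved. Until its first firing, serve its heads from the pools. Serve its other requests from an unused stand-in of the same profile, assigned to $j$ when first needed. The stand-in has enough length for this. At most $n_1$ extractions need a stand-in, since each has read a full head of length $\nu$ or requested a large test.

The first firing on $j$ occurs either on its stand-in or on a newly created extraction. Serve all later requests on $j$ from that extraction. Each of its streams falls short by at most $\nu$, which causes failure with probability at most $FT\nu$ in all.

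Neither conversion increases cost or strength.

**Step 3: cells.** Truncate the pools at length $\Lambda$. At most $n_2$ streams ever exist, counting the pools and the streams of newly created extractions, where $n_2$ does not depend on $M$ or $N$. Cut every stream into cells of length $\delta=\min(\mu,\alpha^2/n_2)$ and discard the leftover pieces. These contain an arrival with probability at most $n_2\delta$.

Treat each cell as a test that fires with probability $\delta$. The two conversions of Step 1 apply, because they do not depend on what a firing does. Passing from streams to cells buys at most one partly read cell per stream. Since prices are at most $C/\alpha$, this adds at most $\alpha C$ to the cost and $\alpha H$ to the strength.

**Solving the final instance.** The cell instance has size $\exp(\operatorname{poly}(H/(\varepsilon p)))$. Solve it by exhaustive backward induction, with budget $(1+\alpha)C$ and strength $(1+\alpha)H$. The forward conversions show that its optimum is at least $\mathrm{OPT}_H-O(\varepsilon)$.

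Convert the solution back. In the erasure instance it has budget $(1+5\alpha)C\le(1+\varepsilon)C$ and strength $(1+4\alpha)H\le2H$. Theorem 2 then returns it to the original instance.

**Unit costs.** Put $C_0=2\Lambda/\mu$. If $C\ge C_0$, the large tests on a run cost at most $C/2$. In the conversion from tests to streams, read only $(1-10\alpha)\rho_i$ for small test $i$. This adds $10\alpha\Lambda$ to the failure probability and lowers the budget needed to $(1-5\alpha)C$. We can therefore solve the cell instance with budget $(1-4\alpha)C$, and the final policy has budget $C$.

If $C<C_0$, skip the three steps. Round all firing probabilities down to multiples of $\alpha/C_0$. This causes failure with probability at most $\alpha$ and changes the strength of a run by at most $\alpha$. Keep at most $C_0$ identical tests per extraction, and then at most $C_0$ identical extractions. Solve the resulting bounded instance exactly, with budget $C$ and strength $H$. ■

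### The General Problem

**Theorem 3:** Suppose all priors lie in $[p,1-p]$. In time

$$\exp\exp\big(\operatorname{poly}(1/(\varepsilon p))\big)\cdot\operatorname{poly}(MN),$$

one can construct and execute a randomized policy with gain at least $(1-\varepsilon)\,\mathrm{OPT}$ and budget $(1+\varepsilon)C$. The budget is $C$ if **A1** holds, or if OPT exceeds a threshold of order $\varepsilon^{-4}p^{-2}$.

**Proof:** It suffices to lose $O(\varepsilon)\,\mathrm{OPT}$. For a set $S$ of tests, let $X_j(S)$ be its total strength on extraction $j$. Define

$$\Phi=\max\Big\{\sum_j\min(1,X_j(S)):\ S\text{ costs at most }C\Big\}.$$

By Lemma 1, $w^2\Phi/6\le\mathrm{OPT}\le36\Phi$. A monotone submodular function can be maximized under a knapsack constraint within a factor $1-1/e$ in polynomial time (Sviridenko 2004). So we can compute an estimate $\hat\Phi\in[\Phi/2,\Phi]$. Put

$$\eta=\varepsilon w^2/6,\qquad L=2+2\ln(1/\eta),\qquad\Phi_0=(\eta/100)^2,$$

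$$\Phi_1=1/(\varepsilon^3\eta),\qquad H=5(L+1)\Phi_1/\varepsilon.$$

Note that $\eta\Phi\le\varepsilon\,\mathrm{OPT}$.

Let $\pi$ be an optimal policy, modified to abandon each extraction when its total strength reaches $L$. By Lemma 1(c), the modification loses at most $\eta\Phi$. The policy $\pi$ uses strength at most $L+1$ on each extraction, and at most $(L+1)\Phi$ in all.

*Case 1: $\hat\Phi\le\Phi_0$.* Here $\Phi<1$, so every policy with budget $C$ has strength $\Phi$ and gain $G\le2\Phi$. By Doob's inequality, the largest displacement of any belief during a run has mean at most $2\sqrt G$. Evaluating each $g_i$ at the prior instead of the current belief therefore changes the expected total by at most

$$24\Phi\sqrt{2\Phi}\le\eta\Phi.$$

Up to this error, the problem is a knapsack problem with values $g_i(z_j)$. Solve it within a factor $1-\varepsilon$ (Ibarra & Kim 1975) and run the chosen tests.

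*Case 2: $\Phi_0<\hat\Phi<\Phi_1$.* The policy $\pi$ has strength $H$. Apply Lemma 3 with accuracy $\eta\Phi_0$.

*Case 3: $\hat\Phi\ge\Phi_1$.* Let $k=\lfloor\hat\Phi/\Phi_1\rfloor$, so that $\Phi_1\le\Phi/k\le4\Phi_1$. Assign the extractions independently and uniformly to $k$ groups. Apply Lemma 3 to each group, with budget $(1-\varepsilon)C/k$, strength $H$, and accuracy $\eta$. The total cost is at most $C$, and the additive errors sum to $k\eta\le\varepsilon\,\mathrm{OPT}$. It remains to exhibit good policies for the groups.

Let $\pi_j$ test extraction $j$ as $\pi$ does, while simulating all other extractions privately. Stop $\pi_j$ before it would spend more than

$$\bar c=C/(\eta\Phi)\le\varepsilon^3C/k.$$

On any run, $\pi$ spends more than $\bar c$ on at most $\eta\Phi$ extractions. So this stopping loses at most $\eta\Phi$ in total. The runs of the policies $\pi_j$ are independent.

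In each group, select each extraction independently with probability $1-3\varepsilon$. Execute the selected policies $\pi_j$ in turn, halting before the group's budget or strength would be exceeded.

Fix a selected extraction $j$, and consider the complete runs of the other selected policies in its group. Their cost has mean at most $(1-3\varepsilon)C/k$ and variance at most $\bar cC/k$. It thus exceeds $(1-2\varepsilon)C/k$ with probability at most $\varepsilon$. By Markov's inequality, their strength exceeds $4(L+1)\Phi_1/\varepsilon$ with probability at most $\varepsilon$.

If neither event occurs, $\pi_j$ runs to completion. Both events are independent of the run of $\pi_j$. Averaged over the partition, the group policies therefore gain at least

$$(1-3\varepsilon)(1-2\varepsilon)(\mathrm{OPT}-2\eta\Phi)=(1-O(\varepsilon))\,\mathrm{OPT}.$$

Only Case 2 can exceed the budget, and under **A1** it does not. That case cannot occur if $\mathrm{OPT}\ge72\Phi_1$. ■

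The theorem also gives an additive guarantee with no restriction on the priors.

**Corollary:** Let $M'$ be the largest number of extractions that can be tested within budget $C$. For arbitrary priors, gain $\mathrm{OPT}-\varepsilon M'$ is achievable in time $f(\varepsilon)\operatorname{poly}(MN)$, with budget $(1+\varepsilon)C$ in general and $C$ under **A1**.

**Proof:** We have $G_j\le w_j\,P(j\text{ is tested})$. Hence $\mathrm{OPT}\le M'$, and ignoring the extractions with priors outside $[\varepsilon,1-\varepsilon]$ loses at most $4\varepsilon M'$. Apply Theorem 3 to the rest, and rescale $\varepsilon$. ■

## 5. The *MU* Heuristic

Under **A1**, *MU* always runs an available test with the largest value of $g_i(z)$. We take $C$ to be an integer.

**Theorem 4:** Given **A1** and priors in $[p,1-p]$, *MU* gains at least $(p/576)\,\mathrm{OPT}$. For each $p\le1/8$, there is an instance with unit costs, identical extractions, and priors $p$ on which it gains at most $448p\cdot\mathrm{OPT}$.

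**Proof:** Let $S$ be a set of at most $C$ tests that maximizes

$$\Phi'=\sum_jw_j^2\min(1,X_j(S)).$$

By Lemma 1(a), $\mathrm{OPT}\le36\Phi'/w$.

Let $G=\sum_jG_j$ be the gain of *MU*. Call extraction $j$ *calm* if its belief stays within $w_j/4$ of $z_j$ throughout the run. By Kolmogorov's inequality, $w_j^2\,P(j\text{ is not calm})\le16G_j$.

On a calm extraction, $1-z^2\ge w_j/2$ at all times. By (3), each of its tests then has $g_i(z)\ge w_j^2h_i/8$.

Consider the tests of $S$ on calm extractions. If *MU* runs such a test, that step has value at least $w_j^2h_i/8$. If *MU* never runs it, each of the $C$ steps has at least this value, and there are at most $C$ such tests. So the sum of $w_j^2X_j(S)/8$ over calm extractions is at most twice the sum of $g$ along the run. Taking expectations gives

$$\Phi'\le16G+16G.$$

Since $w\ge2p$, the first claim follows.For the second claim, let $n=\lceil\log_2(1/p)\rceil$, $M=n$, and $C=7n$. There are two types of discriminator:

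- $C$ of type A, with true-positive rate $4p$ and false-positive rate 0;
- $n$ of type B, with true-positive rate 1 and false-positive rate $1/2$.

At a belief $0<b\le p$, a direct calculation gives

$$g_A=\frac{16pb(1-b)^2}{1-4pb}\in[8pb,\,16p^2],\qquad g_B=\frac{4b^2(1-b)}{1+b}\le4pb.$$

A type A answer either lowers the belief or raises it to 1. Thus *MU* never runs type B on an uncertain extraction, and it gains at most $16p^2C=112p^2n$.

Instead, take the extractions in turn and run type B on each until the first negative answer. The expected cost per extraction is at most $2+pn\le3$. Fix an extraction. With probability at least $1/2$, independently of it, the others use at most $6n$ tests, leaving room for all $n$ of its own. If it is also true, its belief reaches at least $1/2$, so $z$ moves by at least $3/4$. Hence $\mathrm{OPT}\ge np/4$. ■

## 6. Related Work

The problem, the *MU* heuristic, and the first hardness and optimality results are due to Downey et al. (2004), who build on Guo (2002). Krause and Guestrin (2009) show that computing the value of information is hard even in Naïve Bayes models. Greedy test selection has guarantees under adaptive submodularity (Golovin & Krause 2011), which our objective lacks. For mutual information, it also has guarantees under a separability condition (Chen et al. 2015). Gan, Jia, and Li (2021) approximate the expected cost of identifying one hypothesis with repeatable tests. Ghuge, Gupta, and Nagarajan (2022) give a constant-factor algorithm for classifying a sum of independent scores.

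For many objects, Chen, Lin, and Zhou (2015) and Hu and Frazier (2016) develop allocation heuristics and Lagrangian bounds for crowdsourcing. Linear programming gives constant-factor policies for budgeted bandit problems whose arms have explicitly listed states (Guha & Munagala 2008; Gupta et al. 2011; Ma 2018). Our Case 3 borrows from that literature the projection of a policy onto individual arms. We know of no earlier approximation scheme for many extractions with distinct, single-use tests and a shared hard budget.

The closest algorithms are the schemes for stochastic knapsack with $1+\varepsilon$ extra capacity (Bhalgat, Goel, & Khanna 2011; Li & Yuan 2013) and for stochastic dynamic programs and probing (Fu, Li, & Xu 2018; Segev & Singla 2021). We take from them the use of finitely many types, Poisson approximation, and a bounded number of significant events. Those methods track one quantity that moves in one direction. Here there are $M$ beliefs, each of which may move up or down at every test. Theorem 2 and the pools of Lemma 3 address this difference.

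Estimate (∗) is a replacement argument in the style of Lindeberg (1922). The update (5) is an approximate, controlled version of the coupling of intertwined Markov chains by Diaconis and Fill (1990). Theorem 1 encodes an equation as two opposite inequalities, as Kulik and Shachnai (2010) do for two-dimensional knapsack. In our reduction the two inequalities come from two runs of one policy.

## 7. Conclusions & Future Work

For priors bounded away from 0 and 1, the gain in discriminator ordering can be approximated to any fixed relative accuracy in polynomial time, for any numbers of extractions and discriminators. The budget is kept exactly for unit costs, and within a factor $1+\varepsilon$ for arbitrary costs. With unit costs and such priors, *MU* is a constant-factor approximation, but its worst-case ratio falls in proportion to $p$.

The dependence of our scheme on $\varepsilon$ and $p$ is far too large for practical use, and reducing it is the most direct open problem. For unrestricted priors we have proved only an additive guarantee. Finally, Theorem 1 leaves room for an exact-budget scheme with arbitrary costs in which the degree of the polynomial grows with $1/\varepsilon$.
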